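# Simulating Similarity Sketches Exactly Using Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ and $B$ be sets of known sizes $|A|\le|B|$ whose elements are hashed by an ideal hash function, and let $\rho=|A\cap B|/|A|$. We compare arbitrary estimators computed from $k$ bits, whether sketches or interactive protocols, with estimators that only *probe* random elements of $A$ for membership in $B$. For every $k$-bit estimator and every $\delta\in(0,1]$ we construct a sampler whose output has **exactly the same distribution** on all pairs with $\rho\le1-\delta$. It makes $\mathcal O(k/(\delta(1-\rho)))$ probes on average, however large the sets are. Hence, away from near-containment, $\mathcal O(k)$ samples match $k$ bits for every similarity measure and every notion of accuracy at once. Some restriction on $\rho$ is necessary for exactness. Without it, $\mathcal O((k+\log(1/\varepsilon))/(1-\rho))$ expected probes achieve total variation error $\varepsilon$. Moreover, one explicit formula is exactly unbiased and matches the variance of every bounded unbiased $k$-bit estimator up to an exponentially small term.

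## Introduction

Consider a similarity $\sigma(A,B)$ determined by $|A|$, $|B|$ and $|A\cap B|$. Building on Broder [2], Martínez, Viola and Wang [1] showed that two samples cut at a common hash threshold give (asymptotically) unbiased estimators of many such measures. They asked which measures can be estimated well from samples. A sample, however, is a very special summary. Other methods keep a few bits of each minimum [3], take parities or random projections, or let the owners of the sets talk. So we ask:

- Can $k$ cleverly chosen bits estimate some measure better than $\mathcal O(k)$ samples?
- Can samples reproduce the bias, the variance and the tails of such an estimator simultaneously?
- Does interaction change the answer?

For hashed sets of known sizes with $\rho$ bounded away from 1, the answers are no, yes and no. The whole distribution of the estimator can be generated from samples, with no error.

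Earlier optimality results treat particular tasks. Pagh, Stöckel and Woodruff [4] proved that $b$-bit minwise hashing is optimal, up to constants, for summarizing the intersection size of two sets. For interactive protocols there are the gap-Hamming bound [5], bounds for estimating a correlation [6], and a tight bound on the advantage in detecting one [7]. Ghazi, Kamath and Sudan [8] determined the communication complexity of permutation-invariant functions up to polynomial factors and an additive logarithm. Göös, Pitassi and Watson [9] simulate entire transcripts by queries, but approximately, and for an index gadget of polynomial size. We know of no earlier exact simulation for sets, nor of one with linear overhead and exponentially small error.

Several ingredients have precedents. Inverse sampling goes back to Haldane [10]. The passage from approximate to exact simulation adapts the monotone envelopes that Nacu and Peres [11] use for Bernoulli factories. Lemma 4 is an exact relative of the approximate nonnegative expansions of rectangles in [12]. Evaluating a noise correlation at complex arguments is also used in [13].

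## Applications

- **Every measure and every loss.** On pairs with $\rho\le1-\delta$, Theorem 1 preserves unbiasedness, all moments, confidence levels and ranges of values. For fixed $\delta$ it takes $\mathcal O(k)$ expected probes.
- **One estimator per measure.** Formula (6) below depends on $\sigma$ but not on the sketch it competes with. It can be used without knowing the best sketch.
- **Lower bounds.** For fixed $\delta$, a lower bound on the expected number of probes for pairs with $\rho\le1-\delta$ becomes a communication lower bound of the same order. The known $\Omega(1/\varepsilon^2)$ bound for additive error $\varepsilon$ on large sets thus reduces to coin tossing.
- **Coordinated samples.** Our samplers read only $A^{\ge\tau}=\{x\in A:h(x)\ge\tau\}$ and $B^{\ge\tau}$, as in [1], where $\tau$ is the hash of the last element probed. This threshold depends on the pair. The expected size of $B^{\ge\tau}$ is at most $1+|B|/|A|$ times the expected number of probes.

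## A Few Technicalities

**The model.** The sizes $1\le m=|A|\le|B|$ are fixed and known to everybody. Write $c=|A\cap B|$, $d=m-c$ and $\rho=c/m$. The function $h:\mathcal U\to[0,1]$ takes independent uniform values.

A *$k$-bit scheme*, with $k\ge1$, is a randomized protocol between a party holding the set $h(A)$ and a party holding the set $h(B)$. They exchange at most $k$ bits, and the output $Z$ is a function of the transcript and the coins. Coins may be shared, and all maps are measurable. The law of $Z$ depends on the pair only through $c$.

Two sketches of total length $k$ are a special case. Any protocol for arbitrary finite subsets of $[0,1]$ can be run on the hashed sets, and it keeps every guarantee stated in terms of $|A|$, $|B|$ and $c$.

A *sampler* visits $A$ in decreasing order of $h$, which is a uniformly random order. Each *probe* reports only whether the element lies in $B$ (a *hit*) or not (a *miss*). The sampler may toss coins and choose when to stop. We do not restrict its computing time.

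Our samplers begin by tossing the coins of the scheme. We may therefore assume that the scheme is deterministic, and it suffices to generate its transcript $R$.

**Transcripts as polynomials.** There are at most $2^k$ transcripts, and the inputs leading to each form a product set. Let $f_R:[0,1]^m\to\{0,1\}$ indicate its first factor. Let $g_R:[0,1]^m\to[0,1]$ be the indicator of the second factor, averaged over $|B|-m$ further uniform elements.

The probability $F_R(c)$ of $R$ is $\mathbb E\{f_R(X)g_R(Y)\}$, where the uniform vectors $X,Y$ coincide in any fixed $c$ coordinates and are independent elsewhere. Put
$$\mu_R=F_R(0)=\mathbb E f_R\,\mathbb E g_R,\qquad \nu_R=\sqrt{\mu_R}.$$
Then $\|f_R\|_2\|g_R\|_2\le\nu_R\le1$. Since $\sum_R\mu_R=1$, we have $\sum_R\nu_R\le2^{k/2}$.

Let $T_z$ apply $z\,\mathrm{Id}+(1-z)\mathbb E$ in each coordinate, and define
$$P_R(z)=\langle f_R,T_zg_R\rangle=\sum_{c=0}^m\binom mc z^c(1-z)^{m-c}F_R(c).$$
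Clearly $\sum_RP_R=1$. The operator $T_z$ multiplies the $j$-th component of the orthogonal (Hoeffding) decomposition by $z^j$. By Cauchy–Schwarz,
$$P_R(z)=\sum_ja_{R,j}z^j\quad\text{with}\quad\sum_j|a_{R,j}|\le\nu_R.\tag{1}$$

**Inverse sampling.** For $0\le r<d$, let $N_r$ be the number of hits before miss number $r+1$, and let $N_d=c$. Given $N_r=s$, the first $s+r$ probes are a uniform arrangement of $s$ hits and $r$ misses. This arrangement is independent of later probes, and its law does not depend on $c$. Conditioning on the *state* $(s,r)$ always refers to such an arrangement.

With $(s)_j$ the falling factorial, define a linear functional on polynomials by
$$\Lambda_{s,r}(z^j)=\mathbb P\{N_0\ge j\mid N_r=s\}=\begin{cases}(s)_j/(s+r)_j,&j\le s,\\0,&j>s.\end{cases}$$
Put $W_R(s,r)=\Lambda_{s,r}P_R$. The tower property and (1) give, for $r\le r'$,
$$\mathbb E\{W_R(N_r,r)\mid N_{r'}=s'\}=W_R(s',r'),\qquad\sum_RW_R=1,\qquad|W_R|\le\nu_R.\tag{2}$$
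For $j\le m$ we have $z^j=\sum_c\binom mcz^c(1-z)^{m-c}(c)_j/(m)_j$. Comparing coefficients gives
$$W_R(c,d)=F_R(c).\tag{3}$$
Thus $W_R(N_r,r)$ is an unbiased estimate of the probability of $R$. If all these estimates were nonnegative, we could draw $R$ from them and be done. The main work is to show that they nearly are.

Let $\Gamma_r$ count the probes until miss number $r+1$ occurs or $A$ is exhausted. The misses cut the hits into $d+1$ exchangeable runs. Each run has length at least $j$ with probability at most $\rho^j$. Comparison with a geometric variable gives, for $\rho<1$,
$$\mathbb E\{\Gamma_r\}\le\frac{r+1}{1-\rho},\qquad\mathbb E\{\Gamma_r^2\}^{1/2}\le\frac{\sqrt2\,(r+1)}{1-\rho}.\tag{4}$$

**Three published facts.**

1. *Reverse hypercontractivity* [14, Corollary 1.11]. On a finite product probability space, $\exp\mathbb E\log T_\eta f\ge(\mathbb Ef^{1-\eta})^{1/(1-\eta)}$ for $f>0$ and $0<\eta<1$.
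2. *Sampling without replacement* [15]. If the number $X$ of misses in a sample has mean $\lambda>r$, then $\mathbb P\{X\le r\}\le\exp(-(\lambda-r)^2/(2\lambda))$.
3. *Binomial coefficients* [16, Chapter 10, Lemma 7]. For $s,r\ge1$, $x=s/(s+r)$ and $y=1-x$, we have $\binom{s+r}sx^sy^r\ge(8rx)^{-1/2}$.

Apply Jensen's inequality and fact 1 to $\langle f,T_xg\rangle=\langle T_{\sqrt x}f,T_{\sqrt x}g\rangle$. For $f,g$ with values in $(0,1]$, this quantity is at least $(\mathbb Ef\,\mathbb Eg)^{1/(1-\sqrt x)}$. The bound passes to $[0,1]$-valued functions on $[0,1]^m$ by $L^2$ approximation. Hence
$$P_R(x)\ge\mu_R^{2/(1-x)}\qquad(0\le x<1).\tag{5}$$

## Results

**Theorem 1 (exact simulation).** *There is an absolute constant $C$ with the following property. For all sizes $1\le|A|\le|B|$, every $k$-bit scheme and every $\delta\in(0,1]$, there is a sampler such that, on every pair of these sizes with $\rho\le1-\delta$:*

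- *its output has exactly the same distribution as $Z$;*
- *its expected number of probes is at most $Ck/(\delta(1-\rho))$.*

**Theorem 2 (all pairs).** *There are absolute constants $C_1,\kappa>0$ with the following property. Fix the sizes and a $k$-bit scheme. Let $r\ge1$ satisfy $\varepsilon:=C_12^{k/2}e^{-\kappa r}\le1$. Probe until miss number $r+1$ occurs or $A$ is exhausted. If $\rho<1$, this takes at most $(r+1)/(1-\rho)$ probes on average.*

*(a) From these probes one can generate an output whose law is within total variation distance $\varepsilon$ of the law of $Z$, on every pair.*

*(b) Suppose that $|Z|\le Z_{\max}$ and $\mathbb E\{Z\}=\sigma(c)$ for $0\le c\le m$. With $\Delta$ the forward difference, let*
$$\hat\sigma=\sum_{j=0}^{N_r}\binom mj\,\Delta^j\sigma(0)\,\frac{(N_r)_j}{(N_r+r)_j}\tag{6}$$
*if miss number $r+1$ occurs, and let $\hat\sigma=\sigma(c)$ otherwise. Then, on every pair,*
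$$\mathbb E\{\hat\sigma\}=\sigma(c),\qquad\mathbb V\{\hat\sigma\}\le\mathbb V\{Z\}+26\,Z_{\max}^2\,\varepsilon .$$

Both theorems rest on the following estimate.

**Proposition 3.** *There are absolute constants $C_1\ge1$ and $0<\kappa\le1/84$ such that, for all $R$, all $s\ge0$ and all $r\ge1$,*
$$W_R(s,r)\ \ge\ \mu_R^{4(s+r)/r}-C_1\nu_Re^{-\kappa r}.$$

To prove it, we expand $P_R$ near $x=s/(s+r)$ with nonnegative, rapidly decaying coefficients. The functional $\Lambda_{s,r}$ is positive on the terms of low degree, and a contour integral controls the rest.

### A nonnegative expansion

**Lemma 4.** *Fix $\rho_0\in[0,1)$ and put $t=9(z-\rho_0)/(1-\rho_0)$. For bounded measurable $f,g:[0,1]^n\to[0,\infty)$ there are $\gamma_{ab}\ge0$ with*
$$\langle f,T_zg\rangle=\sum_{a+b\le n}\gamma_{ab}\,t^a(1-t)^b,\qquad\sum_{a,b}4^{a+b}\gamma_{ab}\le\|f\|_2\|g\|_2 .$$

*Proof.* Call $\sum4^{a+b}\gamma_{ab}$ the *cost* of a nonnegative expansion. Consider the pairs consisting of a polynomial and an upper bound on the cost of one of its expansions of degree at most $n$. They form a finitely generated, hence closed, convex cone. So expansions may be averaged, and their costs average too.

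We use induction on $n$, the case $n=0$ being trivial. Write $[\phi,\psi]=\langle\phi,T_z\psi\rangle$ for functions of the last $n-1$ variables. Let $f_v,g_v$ be the sections at first coordinate $v$, and let $\bar f,\bar g$ be their means over uniform $v$. Split into positive and negative parts:
$$f_v-\bar f=\phi_v^+-\phi_v^-,\qquad g_v-\bar g=\psi_v^+-\psi_v^- .$$
Put $\alpha^2=\mathbb E\|f_v-\bar f\|_2^2=\|f\|_2^2-\|\bar f\|_2^2$, and define $\beta^2$ likewise for $g$. Set
$$Q_+=\mathbb E\big([\phi_v^+,\psi_v^+]+[\phi_v^-,\psi_v^-]\big),\qquad Q_-=\mathbb E\big([\phi_v^+,\psi_v^-]+[\phi_v^-,\psi_v^+]\big).$$
By induction and Cauchy–Schwarz, each of $Q_\pm$ has cost at most $\alpha\beta$.

We have $\mathbb E[f_v,g_v]=[\bar f,\bar g]+Q_+-Q_-$ and $z=\rho_0+(1-\rho_0)t/9$. Therefore, with $Q_0=[\bar f,\bar g]-Q_-/9$,
$$\langle f,T_zg\rangle=\rho_0\,\mathbb E[f_v,g_v]+(1-\rho_0)\Big(Q_0+\frac t9Q_++\frac{1-t}9Q_-\Big).\tag{7}$$

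The key step is to write $Q_0$, despite its minus sign, as an average over nonnegative pairs. Let $\Phi=\mathbb E\phi_v^+=\mathbb E\phi_v^-$ and $\Psi=\mathbb E\psi_v^+=\mathbb E\psi_v^-$. Since $f,g\ge0$, we have $\phi_v^-,\Phi\le\bar f$ and $\psi_v^-,\Psi\le\bar g$. Choose $v$ and two uniform signs $e,e'$ independently. With $\lambda=\sqrt2/3<1/2$, set
$$U=e\lambda\,(\phi_v^{e}-\Phi+e'\Phi),\qquad V=-e\lambda\,(\psi_v^{-e}-\Psi+e'\Psi).$$
If $e=+$ then $U\ge-2\lambda\Phi$, and if $e=-$ then $U\ge-\lambda\phi_v^-$. Thus $\bar f+U\ge0$, and symmetrically $\bar g+V\ge0$.

Both $U$ and $V$ have mean zero. The terms containing $e'$ restore what centering removes, so
$$\mathbb E[U,V]=-\frac{\lambda^2}2Q_-=-\frac{Q_-}9,\qquad\mathbb E\|U\|_2^2=\frac{\alpha^2}9,\qquad\mathbb E\|V\|_2^2=\frac{\beta^2}9 .$$
Hence $Q_0=\mathbb E[\bar f+U,\bar g+V]$. Multiplication by $t$ or $1-t$ multiplies costs by 4. By induction and Cauchy–Schwarz, the large parenthesis in (7) has cost at most
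$$\big(\|\bar f\|_2^2+\tfrac19\alpha^2\big)^{1/2}\big(\|\bar g\|_2^2+\tfrac19\beta^2\big)^{1/2}+\tfrac89\alpha\beta\ \le\ \|f\|_2\|g\|_2 .$$
The term $\mathbb E[f_v,g_v]$ has cost at most $\mathbb E\{\|f_v\|_2\|g_v\|_2\}\le\|f\|_2\|g\|_2$. This completes the induction. ∎

### Positivity of the estimates

The next proof uses a ratio induction like the one for the Lovász local lemma.

**Lemma 5.** *Let $s\ge0$, $r\ge1$, $x=s/(s+r)$ and $y=1-x$. If $D\le r/3000$ and the real numbers $\theta_i$ satisfy $|\theta_i|\le18/y$, then*
$$\Lambda_{s,r}\prod_{i=1}^D\big(1+\theta_i(z-x)\big)\ge2^{-D}.$$

*Proof.* Write $\Lambda=\Lambda_{s,r}$, $n=s+r=r/y$ and $\zeta=z-x$. The identity $(n-j)\Lambda(z^{j+1})=(s-j)\Lambda(z^j)$ holds for all $j\ge0$. By linearity,
$$n\Lambda(\zeta Q)=-\Lambda\big(z(1-z)Q'\big)$$
for every polynomial $Q$.

For $I\subseteq\{1,\dots,D\}$ let $Q_I=\prod_{i\in I}(1+\theta_i\zeta)$, $E_I=\Lambda Q_I$ and $H_I=\Lambda(\zeta Q_I)$. Substitute $z(1-z)=xy+(y-x)\zeta-\zeta^2$ and $\theta_j\zeta Q_{I\setminus j}=Q_I-Q_{I\setminus j}$ to get
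$$(n-|I|)H_I=-\sum_{j\in I}\Big(\theta_jxy\,E_{I\setminus j}+\big(1+\theta_j(y-x)\big)H_{I\setminus j}\Big).$$

We show by induction on $|I|$ that $E_I\ge2^{-|I|}$ and $|H_I|\le yE_I/36$. Initially $E_\emptyset=1$ and $H_\emptyset=0$. For $j\in I$,
$$E_I=E_{I\setminus j}+\theta_jH_{I\setminus j}\ge E_{I\setminus j}/2.$$
Each summand above is then at most $19E_{I\setminus j}\le38E_I$ in absolute value. As $n-|I|\ge r/(2y)$, we obtain $|H_I|\le76|I|\,yE_I/r\le yE_I/36$. ∎

*Proof of Proposition 3.* Drop the index $R$, and assume $\mu>0$, since otherwise $P=0$. If $s=0$ then $W=P(0)=\mu$. If $r=1$, the claim follows from $|W|\le\nu$ for large $C_1$. So let $s\ge1$ and $r\ge2$, and put $x=s/(s+r)$, $y=1-x$, $D=\lfloor r/3000\rfloor$ and $\Lambda=\Lambda_{s,r}$.

Apply Lemma 4 with the following choice of $\rho_0$, and fix a reference point $\xi$.

- If $x\ge1/18$, take $\rho_0=1-18y/17$, so that $t=\frac12(1+17(z-x)/y)$. Put $\xi=x$.
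- If $x<1/18$, take $\rho_0=0$, so that $t=9z$. Put $\xi=0$.

Write $P=P_{\rm lo}+P_{\rm hi}$, where $P_{\rm lo}$ collects the terms with $a+b\le D$.

*Low degrees.* We claim that, for $a+b\le D$,
$$\Lambda\big(t^a(1-t)^b\big)\ge4^{-a-b}\,t(\xi)^a(1-t(\xi))^b.\tag{8}$$
In the first case, Lemma 5 bounds the left side below by $4^{-a-b}$, which suffices.

In the second case both sides vanish if $a>s$. For $a\le s$, checking on monomials gives $\Lambda(z^aQ)=\Lambda(z^a)\,\Lambda_{s-a,r}Q$. With $x'=(s-a)/(s-a+r)<1/18$,
$$1-9z=(1-9x')\big(1-\theta(z-x')\big),\qquad1-9x'\ge\tfrac12,\quad0<\theta\le18 .$$
Lemma 5 yields $\Lambda_{s-a,r}((1-9z)^b)\ge4^{-b}$. Since $t(\xi)=0$, this proves (8).

Let $p_{ab}=\gamma_{ab}t(\xi)^a(1-t(\xi))^b$. Then $p_{ab}\ge0$, $\sum p_{ab}=P(\xi)$ and $\sum4^{a+b}p_{ab}\le\nu\le1$. Cauchy–Schwarz gives $\sum4^{-a-b}p_{ab}\ge P(\xi)^2$. By (8) and (5),
$$\Lambda P_{\rm lo}\ge P(\xi)^2-\nu4^{-D}\ge\mu^{4/y}-\nu4^{-D}.\tag{9}$$

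*High degrees.* For every polynomial $Q$, again by checking on monomials,
$$\Lambda Q=\binom{s+r}s^{-1}[z^s]\,\frac{Q(z)}{(1-z)^{r+1}} .$$
Extract the coefficient by Cauchy's formula on $|z|=x$, and put $u=|z-x|/y$. On this circle,
$$|1-z|^2=y^2+|z-x|^2/x\ge y^2(1+u^2),$$
and the mean of $|1-z|^{-2}$ is $1/(1-x^2)\le1/y$. Together with fact 3, this gives
$$|\Lambda Q|\le\sqrt{8r}\,\max_{|z|=x}\ |Q(z)|\,(1+u^2)^{-(r-1)/2}.\tag{10}$$

For both choices of $\rho_0$ we have $|t|,|1-t|\le1+9u$. If $u\le1/9$, then
$$|P_{\rm hi}(z)|\le\sum_{a+b>D}\gamma_{ab}2^{a+b}\le\nu2^{-D}.$$
If $u>1/9$, then $1+9u\le(1+u^2)^{81}$. By (1),
$$|P_{\rm hi}(z)|\le|P(z)|+|P_{\rm lo}(z)|\le2\nu(1+u^2)^{81D}.$$
Since $81D-(r-1)/2\le-r/5$, inequality (10) gives
$$|\Lambda P_{\rm hi}|\le\nu\sqrt{8r}\,\max\big(2^{-D},\,2(82/81)^{-r/5}\big).$$
Combining this with (9) proves the proposition. ∎

### Proof of Theorem 2

The bound on the probes is (4). If $d\le r$, the sampler learns $c$ and both parts are immediate. Let $d>r$ and write $W_R=W_R(N_r,r)$. By (2) and (3), $\mathbb E\{W_R\}=F_R(c)$. By Proposition 3, the negative parts satisfy $\sum_RW_R^-\le\varepsilon$.

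For (a), output $R$ with probability proportional to $W_R^+$. This probability vector is at $\ell_1$ distance $2\sum_RW_R^-\le2\varepsilon$ from $(W_R)_R$. Now take expectations.

For (b), let $Z_R$ be the output on transcript $R$, and let $\mathbb E_\omega$ average over the coins of the scheme. Then
$$\mathbb E_\omega\sum_RZ_RP_R(z)=\sum_c\binom mcz^c(1-z)^{m-c}\sigma(c)=\sum_j\binom mj\Delta^j\sigma(0)\,z^j .$$
Hence $\hat\sigma=\mathbb E_\omega\sum_RZ_RW_R$, which is unbiased. By Jensen, Cauchy–Schwarz and $|W_R|=W_R+2W_R^-$,
$$(\hat\sigma-\sigma(c))^2\le(1+2\varepsilon)\Big(\mathbb E_\omega\sum_R(Z_R-\sigma(c))^2W_R+8Z_{\max}^2\varepsilon\Big).$$
The right side has expectation $(1+2\varepsilon)(\mathbb V\{Z\}+8Z_{\max}^2\varepsilon)\le\mathbb V\{Z\}+26Z_{\max}^2\varepsilon$. ∎

### Proof of Theorem 1

The sampler works in levels. At each level it assigns slightly less probability than $W_R$ to each transcript, and the reserve absorbs the error.

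*Parameters.* Let $r_0=\lceil(36+\ln(8C_1))k/(\kappa\delta)\rceil$. For $\ell\ge0$ put
$$r_\ell=4^\ell r_0,\quad M_\ell=\frac{1+2^{-\ell/2}}\delta,\quad\eta_\ell=e^{-2^{\ell+2}k},\quad w_\ell=\tfrac12\eta_\ell^{8/\delta},\quad q_\ell=C_1e^{-\kappa2^\ell r_0}.$$
The choice of $r_0$ gives $q_\ell\le\eta_\ell w_\ell/4$, and in particular $2^{k/2}q_\ell\le\eta_\ell$.

Call $R$ *$\ell$-active* if $\mu_R\ge\eta_\ell$. Call a state $(s,r)$

- *$\ell$-good* if $r\ge r_\ell$ and $s+r\le M_\ell r$;
- *$\ell$-safe* if $r>r_\ell$ and $s+r\le M_{\ell+1}r$.

Every $(\ell+1)$-good state is $\ell$-safe, and every $\ell$-safe state is $\ell$-good. When $\rho\le1-\delta$ and $d>r_\ell$, the final state $(c,d)$ is $\ell$-safe. We need two facts.

**(A)** If $R$ is $\ell$-active and $(s,r)$ is $\ell$-good, then $W_R(s,r)\ge w_\ell$.

Indeed, $M_\ell\le2/\delta$, so Proposition 3 gives $W_R(s,r)\ge2w_\ell-q_\ell$.

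**(B)** Given an $\ell$-safe state, $(N_{r_\ell},r_\ell)$ fails to be $\ell$-good with probability at most $q_\ell$.

Failure requires at least $\lfloor M_\ell r_\ell\rfloor+1$ probes in the arrangement, with at most $r_\ell$ misses among the first that many. The mean number of those misses is at least $r_\ell M_\ell/M_{\ell+1}\ge r_\ell(1+2^{-\ell/2}/6)$. Fact 2 bounds the probability by $\exp(-2^\ell r_0/84)\le q_\ell$.

*Envelopes.* Set $\bar L_{R,0}=0$ and define recursively
$$L_{R,\ell}(s)=\begin{cases}(1-\eta_\ell)W_R(s,r_\ell),&R\text{ is }\ell\text{-active and }(s,r_\ell)\text{ is }\ell\text{-good},\\ \bar L_{R,\ell}(s),&\text{otherwise},\end{cases}$$
$$\bar L_{R,\ell+1}(s)=\mathbb E\{L_{R,\ell}(N_{r_\ell})\mid N_{r_{\ell+1}}=s\}.$$
If $R$ is not $\ell$-active, it was not active earlier, so $L_{R,\ell}=0$. We prove by induction on $\ell$:

- **(i)** $0\le\bar L_{R,\ell}\le L_{R,\ell}$.
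- **(ii)** $\sum_RL_{R,\ell}\le1$.
- **(iii)** If $R$ is $\ell$-active and $(s',r')$ is $\ell$-safe, then $\mathbb E\{L_{R,\ell}(N_{r_\ell})\mid N_{r'}=s'\}\le(1-\eta_\ell/2)W_R(s',r')$.

For (i), only the first case of the definition matters. If $\ell=0$ or $R$ is newly active, then $\bar L_{R,\ell}=0$ and (A) applies. Otherwise use (iii) at level $\ell-1$, together with (A) and $\eta_\ell\le\eta_{\ell-1}/2$.

For (ii), at a state that is not $\ell$-good we average the previous bound, or get zero if $\ell=0$. At an $\ell$-good state, Proposition 3 gives
$$\sum_{R\text{ active}}W_R=1-\sum_{R\text{ inactive}}W_R\le1+2^{k/2}q_\ell\le1+\eta_\ell ,$$
and $(1-\eta_\ell)(1+\eta_\ell)\le1$.

For (iii), the difference $L_{R,\ell}-(1-\eta_\ell)W_R$ vanishes at $\ell$-good states. Elsewhere it is at most 2, by (i), (ii) and (2). By (2) and (B), the conditional expectation is at most $(1-\eta_\ell)W_R(s',r')+2q_\ell$. By (A), $2q_\ell\le\eta_\ell W_R(s',r')/2$. This completes the induction.

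*The sampler.* At level $\ell=0,1,\dots$, probe until miss number $r_\ell+1$, and let $s=N_{r_\ell}$. Stop and output $R$ with probability
$$\frac{L_{R,\ell}(s)-\bar L_{R,\ell}(s)}{1-\sum_{R'}\bar L_{R',\ell}(s)},$$
and otherwise go on to the next level. By (i) and (ii), these numbers are nonnegative and sum to at most 1.

Induction and the conditional independence of the arrangements give the following. Given $N_{r_\ell}=s$, the probability of having output $R$ is $\bar L_{R,\ell}(s)$ before level $\ell$ and $L_{R,\ell}(s)$ after it. In particular, a zero denominator is met with probability zero.

If $A$ is exhausted before the required miss, the sampler knows $c$. Suppose $\rho\le1-\delta$, since otherwise it may output anything. Let $\ell$ be the last completed level. The probability of having already output $R$ is
$$\pi_R=\mathbb E\{L_{R,\ell}(N_{r_\ell})\mid N_d=c\},$$
with $\pi_R=0$ if no level was completed. By (iii) and (3), $\pi_R\le F_R(c)$. The sampler now outputs $R$ with probability $(F_R(c)-\pi_R)/(1-\sum_{R'}\pi_{R'})$. The total probability of $R$ is exactly $F_R(c)$.

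*Number of probes.* Let $r_\ell<d$. Each inactive transcript has $|W_R|\le\sqrt{\eta_\ell}$. So at an $\ell$-good state,
$$\sum_RL_{R,\ell}\ge1-\eta_\ell-2^k\sqrt{\eta_\ell}.$$
By (B), the sampler continues beyond level $\ell$ with probability at most $\eta_\ell+2^k\sqrt{\eta_\ell}+q_\ell\le3e^{-2^\ell k}$. By Cauchy–Schwarz and (4), the expected number of probes is at most
$$\frac{\sqrt2}{1-\rho}\Big(r_0+1+\sum_{\ell\ge0}(4^{\ell+1}r_0+1)\sqrt3\,e^{-2^{\ell-1}k}\Big)=\mathcal O\Big(\frac k{\delta(1-\rho)}\Big).\qquad∎$$

### What cannot be improved

Take $|A|=|B|=m$ large.

- **Linear dependence on $k$ is necessary.** One-bit minwise hashing [3] estimates $\rho$ with mean squared error $\mathcal O(1/k)$. Near $\rho=1/2$, a sampler needs $\Omega(k)$ probes to do so.
- **The factor $1/(1-\rho)$ in Theorem 2(a) is necessary.** Fingerprints of constant length distinguish $A=B$ from $A\ne B$ with small constant error. A sampler must find a miss to do the same, which takes $\Omega(1/(1-\rho))$ expected probes.
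- **Exactness needs a restriction on $\rho$.** Let $\varphi(X)=\sum_{x\in X}\operatorname{sign}(h(x)-1/2)$. Two bits reveal whether both $\varphi(A)>\sqrt m$ and $\varphi(B)<-\sqrt m$. This event has probability bounded away from zero for disjoint sets. It is impossible when $d\le\sqrt m$, because $|\varphi(A)-\varphi(B)|\le2d$. A sampler exact on all pairs must see more than $\sqrt m$ misses before reporting it. So it makes $\Omega(\sqrt m)$ expected probes on disjoint sets.

## Conclusions

For two hashed sets of known sizes, with the smaller one not nearly contained in the larger, sampling loses only a constant factor against every $k$-bit method. The comparison holds at the level of exact distributions. In this range, any measure that has a good sketch has an equally good sampling estimator, whatever "good" is taken to mean.

We have not determined the optimal dependence on $\delta$ in Theorem 1, and we make no claim that its sampler is computationally efficient. Our model also excludes protocols that exploit a small, densely occupied universe. Exact simulation for such protocols, and for multisets, partitions or more than two sets, is left open.
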